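# Freight Consolidation on a Single Lane with Several Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splittable orders with placement days and delivery deadlines are to be shipped over one lane within $T$ days, in trucks of equal capacity $C$. Geng and Klabjan (2014) described the convex hull of the schedules for one transportation mode and left the complexity of two modes open. We treat any number $m$ of modes with constant lead times and day-dependent prices. An optimal schedule and an extended formulation of the convex hull can be computed with $(TC)^{O(m)}$ arithmetic operations, whatever the order weights and lead times. Two lower bounds accompany this result. The two-mode problem is NP-hard whenever the lead times differ by at least two days, even with constant prices. With day-dependent prices, the problem is strongly NP-hard if $m$ is part of the input, and under the exponential time hypothesis the exponent cannot be lowered to $o(m)$.

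# 1 Introduction

A shipper who pays by the truck saves money by holding orders until they can travel together, and delivery deadlines limit how long an order can be held. Carriers usually sell more than one speed on the same lane. The shipper then has to choose both the departure days and the speeds.

As an example, suppose that a standard truck leaves on Monday and arrives on Friday, while an expedited truck leaves on Tuesday and arrives on Thursday. The second truck overtakes the first. Without overtaking, the trucks can be listed so that each order may use a consecutive block of them. With overtaking, such a list need not exist.

Geng and Klabjan (2014) rely on such a list. Their Theorem 2 gives the convex hull of the schedules for one mode and equal capacities. They also solve the two-mode problem if the lead times differ by one day or the capacity is unlimited, and they leave the general two-mode problem open.

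We make three contributions, all for splittable orders and trucks of equal capacity $C$.

First, we extend the convex hull theorem, in the form of an extended formulation, to any number of modes. The relevant parameter is the *depth* $m$, the length of a longest sequence of departures in which each overtakes the previous one. With constant lead times it is at most the number of modes. The formulation and an optimal schedule are computed with $(TC)^{O(m)}$ operations (Theorem 1). For fixed depth this is polynomial whenever $C$ is polynomially bounded, as it is when loads are counted in pallets.

Second, we settle the two-mode problem. It is NP-hard for every lead time difference of at least two days, even with constant prices (Theorem 2). Thus the step from polynomial to pseudo-polynomial time in Theorem 1 is unavoidable unless P = NP.

Third, for day-dependent prices, the exponent $O(m)$ has the best possible order under the exponential time hypothesis (Theorem 3).

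Section 2 discusses related work and Section 3 sets up the models. The algorithm and the convex hull are in Section 4. Sections 5 and 6 contain the lower bounds for two modes and for many modes.

# 2 Literature Review

The closest work is Geng and Klabjan (2014), whose model we use. They observe that the single-mode problem is a form of one-dimensional capacitated rectangle stabbing. The dynamic program of Even et al. (2008) solves it, also for unequal capacities, in time polynomial in the horizon and the total order weight. That result corresponds to depth one in Theorem 1(a). Related batching problems are solved by Baptiste (2000) and Chang et al. (2014), and Wolsey (2006) gives tight extended formulations for lot-sizing with time windows. In these models the periods available to an order form a single interval, which is the property that overtaking destroys.

Xu et al. (2024) study consolidation with several shipping methods, inventory costs and subadditive shipping costs. They prove that their model is strongly NP-hard. They also give a polynomial algorithm that is exact for concave costs and has ratio 2 for subadditive costs. Our per-truck cost is not concave, and we look for exact solutions and for the dependence of the running time on the number of modes.

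Our problem is also a capacitated facility location problem with assignment costs $0$ and $\infty$. Paul and Williamson (2020) give a pseudo-polynomial algorithm when the assignment costs have the Monge property. Ours do not have it in general.

Several of our tools are known. Splitting a planar network into regions is standard for concave cost flows; see Erickson et al. (1987), and Ahmed et al. (2016) for grids. The polynomial cases there restrict the positions of both sources and sinks, whereas our sources may lie anywhere. Lemma 1 is the usual earliest-deadline exchange written for flows. The passage from a dynamic program to a linear program is due to Martin et al. (1990). The new ingredient of the algorithm is the decomposition in Section 4.1, whose boundaries are controlled by the depth alone.

# 3 Problem Setting and Formulations

The days are $1,\dots,T$, with $T\ge2$. A *service* $s=(a,b)$ departs on day $a$ and arrives on day $b\ge a$, and any number of trucks can be bought on it. An *order* $(i,j)$ is placed on day $i$ and must arrive by day $j$. It may be split among its *admissible* services, those with $i\le a$ and $b\le j$. The data are:

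- $\mathbf S$: the set of services, no two of which share both dates
- $C_s$: the positive integer capacity of a truck on service $s$
- $e_s\ge0$: the price of such a truck
- $d_{ij}$: the nonnegative integer weight of order $(i,j)$
- $W\ge1$: the total weight of the orders
- $\mathbf S_{ij}$: the services admissible for $(i,j)$, assumed nonempty if $d_{ij}>0$

Service $(a',b')$ *overtakes* $(a,b)$ if $a'>a$ and $b'<b$. The *depth* is the largest number of services in a sequence where each overtakes its predecessor. It is found by a longest path computation.

A *mode* with lead time $l$ consists of services $(k,k+l)$. These do not overtake one another, so an instance with $m$ modes has depth at most $m$.

## 3.1 Models

Let $y_s$ be the number of trucks on service $s$, and let $x_{ijs}$ be the weight of order $(i,j)$ that they carry. The problem is

$$\min\ \sum_{s\in\mathbf S}e_sy_s \tag{1}$$

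$$\sum_{s\in\mathbf S_{ij}}x_{ijs}=d_{ij}\qquad\text{for all }(i,j) \tag{2}$$

$$\sum_{(i,j):\,s\in\mathbf S_{ij}}x_{ijs}\le C_sy_s\qquad s\in\mathbf S \tag{3}$$

with $\mathbf x,\mathbf y$ nonnegative and integer. Let $Y$ be the set of feasible vectors $\mathbf y$, which we call *schedules*. For fixed integer $\mathbf y$, (2)–(3) is a transportation problem, so dropping the integrality of $\mathbf x$ does not change $Y$.

We work with an equivalent model on a grid. Its nodes are the pairs $(c,r)$ with column $c$ and row $r$ in $\{1,\dots,T\}$. There are *horizontal* arcs $(c,r)\to(c+1,r)$ and *vertical* arcs $(c,r)\to(c,r-1)$. Orders and services are nodes, and a service is admissible for an order exactly when it can be reached from that order. We put $d_v=0$ at nodes $v$ without an order.

A *flow* $f$ assigns nonnegative integers to the arcs so that each *load*

$$z_v=d_v+f(\text{arcs entering }v)-f(\text{arcs leaving }v)$$

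satisfies

$$z_v\ge0,\qquad\text{and } z_v=0\text{ if }v\notin\mathbf S. \tag{4}$$

An assignment $\mathbf x$ gives a flow by routing each part of each order to its service. Conversely, the grid is acyclic, so a flow decomposes into paths from orders to services. Hence no arc carries more than $W$, and an integer vector $\mathbf y$ lies in $Y$ if and only if some flow has $z_s\le C_sy_s$ for all $s$.

A flow is *uncrossed* if no node both receives positive flow vertically and sends positive flow horizontally.

**Lemma 1.** *For every flow there is an uncrossed flow with the same loads.*

*Proof.* Among the finitely many flows with these loads, maximize the sum, over the horizontal arcs, of flow times row index. Suppose both arcs of $(c,r+1)\to(c,r)\to(c+1,r)$ carry flow. Moving one unit to $(c,r+1)\to(c+1,r+1)\to(c+1,r)$ keeps the loads and increases the sum, a contradiction. □

# 4 Bounded Depth Case

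The following is our main result. An *extended formulation* of $\operatorname{conv}(Y)$ is a linear system whose solution set projects onto $\operatorname{conv}(Y)$.

**Theorem 1.** *Consider an instance of depth $m$ with arbitrary nonnegative prices. An optimal schedule and an extended formulation of $\operatorname{conv}(Y)$ can be computed*

*(a) with $(TW)^{O(m)}$ arithmetic operations, for arbitrary capacities;*

*(b) with $(TC)^{O(m)}$ arithmetic operations, for arbitrary order weights, if all trucks have capacity $C$.*

All numbers in the computation have length polynomial in the input length. The proof cuts an uncrossed flow into regions with short descriptions and then searches over all such descriptions.

## 4.1 Decomposition of an uncrossed flow

Fix an uncrossed flow, and add an auxiliary column $0$ without arcs. Call $(c,r)$ a *stop* if $c\in\{0,T\}$ or if the vertical arc entering it carries positive flow. Stops have two properties.

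**(P1)** No flow leaves a stop horizontally.

**(P2)** If $(c,r+1)$ is a stop and $(c,r)$ is not, then $(c,r+1)$ is a service.

The first holds because the flow is uncrossed. In the second we have $c\notin\{0,T\}$, so $(c,r+1)$ receives flow. It sends none, and therefore its load is positive.

For $0\le c\le T$, let $\pi_r(c)$ be the least $c'\ge c$ such that $(c',r)$ is a stop. For $0\le a\le T$ and $1\le b\le T$, define a function on the rows $1,\dots,b$ by

$$\beta_{a,b}(b)=\pi_b(a),\qquad \beta_{a,b}(r)=\pi_r\big(\beta_{a,b}(r+1)\big)\quad\text{for }r<b.$$

It traces a staircase that follows a column of stops while it can, and otherwise moves right to the next stop. Each $\pi_r$ is nondecreasing, so $\beta_{a,b}(r)$ is nondecreasing in $a$. The definition also gives the following.

**(P3)** If $(a,b)$ is a stop, then $\beta_{a,b}(b)=a$ and $\beta_{a,b}(r)=\beta_{a,b-1}(r)$ for $r<b$. Otherwise $\beta_{a,b}=\beta_{a+1,b}$.

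The *region* of a grid node $(a,b)$ is

$$R(a,b)=\{(c,r):1\le r\le b,\ \lambda(r)<c\le\rho(r)\}, \tag{5}$$

where $\rho=\beta_{a,b}$, $\lambda(b)=a-1$, and $\lambda(r)=\beta_{a-1,b-1}(r)$ for $r<b$.

**Lemma 2.** *The region $R(1,T)$ is the whole grid. Every region $R(a,b)$ is the disjoint union of $\{(a,b)\}$ and two sets, each of which is a region or is empty.*

*Proof.* No vertical arc enters row $T$, so $\pi_T(1)=T$. For $R(1,T)$ we thus have $\rho\equiv T$ and $\lambda\equiv0$.

Now take any $(a,b)$. Since $\pi_b(a)\ge a$, we have

$$\beta_{a-1,b-1}(r)\le\beta_{a,b-1}(r)\le\beta_{a,b}(r)\qquad\text{for }r<b.$$

Therefore $R(a,b)\setminus\{(a,b)\}$ is the disjoint union of

$$R'=\{(c,b):a<c\le\beta_{a,b}(b)\}\cup\{(c,r):r<b,\ \beta_{a,b-1}(r)<c\le\beta_{a,b}(r)\},$$

$$R''=\{(c,r):r<b,\ \beta_{a-1,b-1}(r)<c\le\beta_{a,b-1}(r)\}.$$

Apply (P3) at $(a,b)$. If this node is a stop, then $R'=\emptyset$, and otherwise $R'=R(a+1,b)$.

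If $b=1$, then $R''=\emptyset$. If $b>1$, apply (P3) at $(a-1,b-1)$. If this node is a stop, then $R''=R(a,b-1)$, and otherwise $R''=\emptyset$. □

A *boundary arc* of a node set has exactly one end in the set. The next lemma is where the depth enters.

**Lemma 3.** *In (5), each of $\lambda$ and $\rho$ changes value at most $m+1$ times. At most $2m+3$ boundary arcs of $R(a,b)$ carry positive flow.*

*Proof.* Let $\beta$ be any of the staircase functions, and suppose $\beta(r)>\beta(r+1)=c$. Then $(c,r+1)$ is a stop and $(c,r)$ is not, so $(c,r+1)$ is a service by (P2). As $r$ decreases, the services obtained in this way have strictly increasing columns and strictly decreasing rows. Each overtakes the previous one, so $\beta$ changes at most $m$ times. Hence $\rho$ changes at most $m$ times and $\lambda$ at most $m+1$ times.

A horizontal boundary arc leaves $(\lambda(r),r)$ or $(\rho(r),r)$ for some $r$. All these nodes are stops, except possibly $(\lambda(b),b)$. By (P1), at most one such arc carries flow.

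A vertical boundary arc with positive flow ends at a stop $(c,r)$ with $r\le b$. If $r=b$, this stop lies in the region, so $c=\rho(b)$. If $r<b$, exactly one of $(c,r)$ and $(c,r+1)$ lies in the region, so

$$\lambda(r+1)<c\le\lambda(r)\qquad\text{or}\qquad\rho(r+1)<c\le\rho(r).$$

We have $\lambda(r)=\pi_r(\lambda(r+1))$ and $\rho(r)=\pi_r(\rho(r+1))$. The only stop of row $r$ in either range is therefore its right endpoint. Each change of $\lambda$ or $\rho$ thus accounts for at most one arc, and the total is at most $1+1+(m+1)+m$. □

## 4.2 The algorithm and the convex hull

*Proof of Theorem 1(a).* The definitions below do not refer to any particular flow.

A *state* is a pair $(R,g)$. The set $R$ is empty or has the form of the right side of (5), where $\lambda$ and $\rho$ are any functions into $\{0,\dots,T\}$ that each change value at most $m+1$ times. The function $g$ gives the boundary arcs of $R$ values in $\{0,\dots,W\}$, at most $2m+3$ of them positive. There are $(TW)^{O(m)}$ states. The *root* $\sigma_0$ is the whole grid, which has no boundary arcs.

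A *move* $\mu$ at a nonempty state $(R,g)$ consists of a node $v\in R$, values in $\{0,\dots,W\}$ for the at most four arcs at $v$, and two *child* states $\sigma'_\mu=(R',g')$ and $\sigma''_\mu=(R'',g'')$. We require that

- $R$ is the disjoint union of $\{v\}$, $R'$ and $R''$;
- $g$, $g'$, $g''$ and the values at $v$ agree wherever two of them are defined on the same arc;
- the resulting load $z_v$ satisfies (4).

If $v\in\mathbf S$, the move buys $n_\mu=\lceil z_v/C_v\rceil$ trucks on $v$ at cost $c_\mu=e_vn_\mu$. Otherwise $c_\mu=0$. All moves can be listed with $(TW)^{O(m)}$ operations.

A *derivation* of a nonempty state is a move at that state together with derivations of its nonempty children. We discard the nonempty states that have no derivation, and the moves that involve them.

By induction on $|R|$, a derivation of $(R,g)$ gives consistent values to all arcs meeting $R$. These values extend $g$ and satisfy (4) throughout $R$. Indeed, an arc meeting two of the three parts is a boundary arc of both, and a boundary arc of $R$ is a boundary arc of the part it meets. In both cases the second requirement gives agreement. A derivation of $\sigma_0$ therefore defines a flow, and the trucks it buys form a schedule.

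Conversely, let $\mathbf y\in Y$. By Lemma 1 there is an uncrossed flow with $z_s\le C_sy_s$ for all $s$. By Lemma 3, its regions with their boundary flows are states. By Lemma 2, they yield a derivation of $\sigma_0$, and this derivation buys at most $y_s$ trucks on each service $s$.

It follows that the optimal cost is $V(\sigma_0)$, where $V$ is zero on the empty state and

$$V(\sigma)=\min_{\mu\text{ at }\sigma}\big\{c_\mu+V(\sigma'_\mu)+V(\sigma''_\mu)\big\}. \tag{6}$$

Evaluating (6) in order of increasing $|R|$ gives an optimal schedule.

For the convex hull we use the construction of Martin et al. (1990). Take a variable $\xi_\mu\ge0$ for each move, and impose

$$\sum_{\mu\text{ at }\sigma}\xi_\mu-\sum_{\mu\text{ with child }\sigma}\xi_\mu=\begin{cases}1&\sigma=\sigma_0\\0&\text{otherwise}\end{cases}\qquad\text{for nonempty }\sigma, \tag{7}$$

$$y_s\ge\sum_{\mu\text{ with node }s}n_\mu\xi_\mu\qquad s\in\mathbf S. \tag{8}$$

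Let $Q$ be the projection of this system onto $\mathbf y$. Each $\mathbf y\in Y$ satisfies it when $\xi$ is the incidence vector of the derivation found above. So $\operatorname{conv}(Y)\subseteq Q$.

The system does not depend on the prices. For any price vector $\mathbf e\ge0$ and any solution $(\mathbf y,\xi)$, relations (8), (6) and (7) give in turn

$$\mathbf e\cdot\mathbf y\ \ge\ \sum_\mu c_\mu\xi_\mu\ \ge\ \sum_\sigma\sum_{\mu\text{ at }\sigma}\xi_\mu\big(V(\sigma)-V(\sigma'_\mu)-V(\sigma''_\mu)\big)=V(\sigma_0).$$

The set $\operatorname{conv}(Y)$ is a polytope plus the nonnegative orthant. It is therefore described by its valid inequalities $\mathbf e\cdot\mathbf y\ge e_0$ with $\mathbf e\ge0$. We have just shown that all of these hold on $Q$, so $Q=\operatorname{conv}(Y)$. □

## 4.3 Equal capacities

With equal capacities, large orders can be reduced by removing full truckloads.

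*Proof of Theorem 1(b).* Write $Y(\mathbf d)$ for the schedules under weights $\mathbf d$, and let $\mathbf u_s$ be the unit vector of service $s$. Suppose $d_{ij}\ge|\mathbf S|C$, and obtain $\mathbf d'$ by lowering $d_{ij}$ by $C$. Then

$$Y(\mathbf d)=Y(\mathbf d')+\{\mathbf u_s:s\in\mathbf S_{ij}\}. \tag{9}$$

For "$\supseteq$", the added truck carries the added weight. For "$\subseteq$", in any feasible assignment some service carries at least $C$ units of this order. Remove $C$ such units and one truck of that service.

Put $q_{ij}=\max\{0,\lfloor d_{ij}/C\rfloor-|\mathbf S|\}$ and $d^0_{ij}=d_{ij}-Cq_{ij}$. Repeating (9) and taking convex hulls gives

$$\operatorname{conv}Y(\mathbf d)=\operatorname{conv}Y(\mathbf d^0)+\sum_{(i,j):\,q_{ij}>0}q_{ij}\operatorname{conv}\{\mathbf u_s:s\in\mathbf S_{ij}\}. \tag{10}$$

The weights $\mathbf d^0$ total at most $T^2(|\mathbf S|+1)C\le2T^4C$. Part (a) thus handles $\mathbf d^0$ with $(TC)^{O(m)}$ operations. Each remaining summand of (10) is a simplex, described by $|\mathbf S_{ij}|$ nonnegative variables and one equation.

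By (10), an optimal schedule for $\mathbf d^0$ becomes optimal for $\mathbf d$ once we add, for each order, $q_{ij}$ trucks on its cheapest admissible service. □

The dependence on $C$ disappears if trucks may be slightly overloaded.

**Corollary 1.** *Suppose all trucks have capacity $C$, the depth is $m$, and $0<\varepsilon\le1$. With $(T/\varepsilon)^{O(m)}$ operations one can find a schedule that is feasible for capacity $(1+\varepsilon)C$ and costs no more than the optimum for capacity $C$.*

*Proof.* Let $\delta=\lfloor\varepsilon C/(T^2+1)\rfloor$. If $\delta=0$, then $C=O(T^2/\varepsilon)$ and Theorem 1(b) applies directly. Otherwise apply it to the weights $\lceil d_{ij}/\delta\rceil$ and the capacity $\hat C=\lceil C/\delta\rceil+T^2=O(T^2/\varepsilon)$.

Every original schedule remains feasible. To see this, divide its assignment by $\delta$, and put the rounding excess of each order on a service that already carries that order. The excesses total less than $T^2$. Conversely, multiplying an assignment of the rounded instance by $\delta$ covers all original weights, and $\delta\hat C\le(1+\varepsilon)C$. □

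# 5 Consolidation with Two Modes

Suppose a fast mode with lead time $l^F$ and a standard mode with lead time $l^S$ are offered daily, all trucks having capacity $C$. Theorem 1 solves this problem in pseudo-polynomial time. Geng and Klabjan (2014, Lemma 3) solve it in polynomial time if $l^S=l^F+1$. No larger difference admits such a result unless P = NP.

**Theorem 2.** *Fix lead times with $l^S\ge l^F+2$ and constant prices $e^F>e^S>0$. The two-mode problem with equal capacities, with $C$ given in binary, is NP-hard.*

*Proof.* We reduce from Partition (Garey and Johnson 1979). Given positive integers $w_1<\dots<w_n$ with sum $2B$, the question is whether some subset has sum $B$.

Distinctness can be assumed by a standard padding. Given positive integers $a_1,\dots,a_r$ with even sum $A$, replace $a_k$ by the pair $2^k(A+1)$ and $2^k(A+1)+a_k$. These numbers are distinct. A nonempty signed sum of distinct powers of two is nonzero, so an equal split separates every pair. It thus corresponds to an equal split of the $a_k$.

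Shifting the deadlines allows us to take $l^F=0$ and $l^S=\Delta\ge2$. Put $C=4B+1$, $h=n+\Delta$ and $T=2h$. The horizon has two *halves* of $h$ days each. For $k=1,\dots,n$, let $\alpha_k=n+1-k$ and $\gamma_k=h+k$. There are three kinds of orders.

- *Chain orders.* For $o\in\{0,h\}$, order $(o+1,o+1)$ has weight $C-B$, and orders $(o+t,o+t+1)$, $1\le t<h$, have weight $C$.
- *Item orders.* Orders $(\alpha_k,\alpha_k+\Delta)$ and $(\gamma_k,\gamma_k+\Delta)$ have weight $w_k$ each. They lie in the first and second half, respectively.
- *Long orders.* Order $(\alpha_k,\gamma_k+\Delta)$ has weight $C-w_k$.

The total weight is $(2h+n)C$. We show that a schedule of cost at most $2he^F+ne^S$ exists exactly when the Partition instance is solvable.

Suppose the numbers indexed by $I$ sum to $B$. Send a standard truck on day $\gamma_k$ if $k\in I$, and on day $\alpha_k$ otherwise. It carries long order $k$ and the item order placed that day. Item weight $B$ remains in each half.

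Send one fast truck on every day, and load each remaining item order on its placement day. Within a half, let $\eta_t$ be the item weight loaded in this way on the first $t$ days. Of chain order $(o+t,o+t+1)$, ship $B-\eta_t$ on day $o+t$ and the rest on the next day. Together with the orders $(o+1,o+1)$, this puts exactly $C$ on every fast truck. The budget is met.

Conversely, take a schedule within the budget. The chain orders of a half weigh $hC-B$, and since $\Delta\ge2$ they can use only fast trucks of that half. So each half has at least $h$ fast trucks. The total weight requires at least $2h+n$ trucks in all. As $e^F>e^S>0$, there are exactly $h$ fast trucks in each half and exactly $n$ standard trucks. In each half the fast trucks have room for only $B$ units besides the chain orders.

Long orders $1,\dots,k$ weigh at least $kC-2B$, of which at most $2B$ travels fast. Since $kC-4B>(k-1)C$, at least $k$ standard trucks depart in $[\alpha_k,\gamma_k]$. Give a standard truck rank $k$ if it departs on $\alpha_k$ or $\gamma_k$, and rank $0$ if it departs strictly between $\alpha_1$ and $\gamma_1$. Every standard truck has a rank, and the sorted ranks $r_1\le\dots\le r_n$ satisfy $r_k\le k$.

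The only item order that a standard truck can carry is one placed on its departure day. With $w_0=0$, the standard trucks therefore carry item weight at most $\sum_kw_{r_k}\le2B$. The items weigh $4B$ and at most $2B$ of this travels fast, so equality holds. The $w_k$ increase strictly, and hence $r_k=k$ for all $k$.

Let $I$ consist of those $k$ whose truck departs on $\gamma_k$. The first-half items indexed by $I$ travel fast, and so do the second-half items not indexed by $I$. Each of these two groups weighs at most $B$, and together they weigh $2B$. Thus $\sum_{k\in I}w_k=B$. □

For fixed integer prices the budget in this proof is $O(n)$. A fully polynomial approximation scheme is therefore also impossible unless P = NP.

# 6 Consolidation with Many Modes

It remains to ask whether the exponent in Theorem 1 has to grow with $m$. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. Chen et al. (2006) prove that under ETH there is no computable $\phi$ for which the existence of an $m$-clique in an $n$-vertex graph can be decided in time $\phi(m)n^{o(m)}$.

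**Theorem 3.** *Consider instances with equal capacity $C$, $m$ modes with constant lead times, and day-dependent prices. If $m$ is part of the input, the problem is strongly NP-hard. Under ETH it cannot be solved in time $\phi(m)(TC)^{o(m)}$ for any computable $\phi$, even when all weights and prices are polynomially bounded in $T$.*

In the reduction, each mode is forced to send one truck every $n$ days, and the residue of its departure days selects a vertex. Orders of weight one then test the selected vertices in pairs. Appendix A has the proof.

# A Proof of Theorem 3

Let $G$ be a graph on the residues modulo $n$, and let $2\le m\le n$. A *conflict* is a quadruple $(k,v,k',v')$ with $1\le k<k'\le m$ in which the vertices $v,v'$ are equal or nonadjacent. Vertices $x_1,\dots,x_m$ *violate* it if $x_k=v$ and $x_{k'}=v'$. They form an $m$-clique exactly when they violate no conflict. Number the conflicts $1,\dots,q$, where $q\le m^2n^2$.

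**Construction.** Put

$$\Lambda=mn,\qquad \tau_j=3m\Lambda j,\qquad T=3m\Lambda(q+1),\qquad \omega=2mT^2,\qquad C=n\omega.$$

Mode $k$ has lead time $(k-1)n$. For each day $p$ in $I_k=[k\Lambda,\,T-k\Lambda]$ there is a *base order of level $k$*, namely $(p,\,p+kn-1)$. This order cannot use modes above $k$. It can use mode $k$ exactly on the days $p,\dots,p+n-1$. Every truck that it can use departs in $[p,\,p+\Lambda-1]$.

A mode-$k$ truck departing on day $t$ *covers* the level-$k$ orders placed in $[t-n+1,\,t]$. Their number is its *size* $\nu_{kt}$. The budget is

$$K=\sum_{k=1}^m(m+1-k)|I_k|.$$

The truck costs $(m+1-k)\nu_{kt}$ if $\nu_{kt}>0$, and $K+1$ otherwise.

For conflict number $j$, say $(k,v,k',v')$, add a *test order* $(\tau_j,\,\tau_j+\Lambda-1)$ of weight $1$. We keep it distinct from the base order with the same dates, which does not affect feasibility. It can use every mode on the days $t\in[\tau_j,\,\tau_j+n-1]$. For these days, set $\theta_{kt}=1$ if $t\not\equiv v$, and $\theta_{k't}=1$ if $t\not\equiv v'$. All entries of $\theta$ not set in this way are zero.

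The level-$k$ order placed on day $p$ has weight $w_{kp}$. For the first $n$ days of $I_k$ we put $w_{kp}=\omega$, and afterwards

$$w_{kp}=w_{k,p-n}+\theta_{k,p-1}-\theta_{kp}.$$

Then $|w_{kp}-\omega|\le T$, so all weights are positive. Since $\theta_{kt}=0$ on the first $n$ days of $I_k$, induction on $t$ gives

$$\sum_{p=t-n+1}^{t}w_{kp}=C-\theta_{kt}\qquad\text{whenever }\nu_{kt}=n. \tag{11}$$

The horizon and all numbers are bounded by a fixed polynomial in $n$. Both assertions of the theorem follow once we show that $G$ has an $m$-clique if and only if some schedule costs at most $K$.

**From a clique to a schedule.** Let $x_1,\dots,x_m$ be a clique. Send one mode-$k$ truck on each day $t\equiv x_k$ with $\nu_{kt}>0$. Each base order is covered exactly once, so the cost is $K$.

Load every truck with the orders it covers. They fit by (11), since a truck of size below $n$ covers a subset of the orders covered by some truck of size $n$. No conflict is violated, so for each $j$ some dispatched truck departing in $[\tau_j,\,\tau_j+n-1]$ has $\theta=1$. That truck has size $n$, and by (11) it has room for test order $j$. Different tests use different trucks.

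**From a schedule to residues.** Take a schedule of cost at most $K$. Let $Z_k$ be the total size of its trucks of modes $1,\dots,k$, and let $U_k=|I_1|+\dots+|I_k|$. The cost is $\sum_kZ_k$, while $K=\sum_kU_k$.

Suppose a mode-$k$ truck on day $t$ can carry a base order of a higher level. Then $(k+1)\Lambda\le t<T-k\Lambda$, so its size is $n$. A truck of smaller size can thus carry only the base orders it covers. In either case, a truck of size $\nu$ carries base weight at most $\nu(\omega+T)$.

Now suppose that modes $1,\dots,k$ carry $u$ base orders in full. Since $u\le mT$,

$$Z_k\ \ge\ u\,\frac{\omega-T}{\omega+T}\ >\ u-1,\qquad\text{so}\qquad Z_k\ge u. \tag{12}$$

Applied to the orders of levels $1,\dots,k$, this gives $Z_k\ge U_k$. The budget then forces $Z_k=U_k$ for every $k$.

Every level-$k$ order is covered by a dispatched mode-$k$ truck. For $k=1$ this is immediate. For $k>1$, an uncovered order would travel entirely on lower modes, and (12) would give $Z_{k-1}\ge U_{k-1}+1$.

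The mode-$k$ trucks have total size $|I_k|$, so each level-$k$ order is covered exactly once. In other words, each interval $[p,\,p+n-1]$ with $p\in I_k$ contains exactly one mode-$k$ departure. Comparing consecutive intervals shows that all these departures have the same residue modulo $n$. Call it $x_k$.

**The residues form a clique.** Suppose they violate conflict $j$. For $k=1,\dots,m$, let

$$J_k=[\tau_j-(m+1-k)\Lambda,\ \tau_j+(m+1-k)\Lambda].$$

Let $\mathcal F$ consist, for every $k$, of the dispatched mode-$k$ trucks that depart in $J_k$. Let $\mathcal O$ be the set of base orders they cover.

Each truck of $\mathcal F$ departs within $m\Lambda$ days of $\tau_j$. It therefore has size $n$, and no other conflict affects its value of $\theta$. Because conflict $j$ is violated, that value is zero. By (11), the orders in $\mathcal O$ weigh exactly $C|\mathcal F|$.

Consider a level-$k$ order in $\mathcal O$, covered by the truck on day $t\in J_k$. This is the only dispatched mode-$k$ truck that it can use. Any other truck that it can use has a mode $k'<k$ and departs within $\Lambda$ days of $t$, hence in $J_{k'}$. So $\mathcal O$ travels entirely on $\mathcal F$ and fills these trucks.

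Test order $j$ can use only trucks departing in $J_m$, and all dispatched trucks of this kind belong to $\mathcal F$. It cannot be shipped, which is a contradiction. Hence $x_1,\dots,x_m$ is a clique. □
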